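\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\ratio}{\mathsf{R}}
\newcommand{\switch}{\mathsf{Switch}}
\renewcommand{\phi}{\varphi}

\title{Virtual Job Sizes for Scheduling with Partial Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-clairvoyant scheduling with partial predictions, the scheduler has
information on only $B$ of the $n$ job sizes. Benomar and Perchet (2024) proved a
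generic lower bound for this problem by minimizing over the ways in which an
algorithm can divide its time between two jobs. We give a short proof that needs
no such minimization. Each job receives a \emph{virtual size}: its size if this is
known, and the inverse hazard rate at its size otherwise. In expectation, two jobs
delay each other by at least the smaller of their virtual sizes, and the theorem
follows by summing over pairs. We also give a short proof of the same authors'
guarantee for imperfect predictions, with a smaller smoothness factor.
\end{abstract}

\section{Introduction}

Minimizing the total completion time of $n$ preemptible jobs on one machine is a
basic problem of scheduling theory. A scheduler that knows the job sizes should
serve the shortest job first. A \emph{non-clairvoyant} scheduler, which learns a
size only when the job ends, must lose a factor approaching $2$, and round-robin
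loses no more \citep{mpt94}.

\citet{bp24} studied the regime in between, where predictions are given for a
random set of $B$ jobs. Their main theorem (Theorem~2.1 there) bounds from below
the competitive ratio of every algorithm, even when the predictions are exact. It
gives one bound for each size distribution in a class with non-increasing hazard
rates. The difficulty is that the algorithm can adapt its schedule to the sizes it
knows. We show that this adaptation need not be analyzed: it is enough to ask
which of two jobs finishes first.

\subsection{Contributions}

We give a new, self-contained proof of that theorem (Theorem~\ref{thm:lb}). It
covers the same distributions and all randomized algorithms, and it gives both the
asymptotic bound and the bound for fixed $n$. The printed form of the latter omits
a normalizing factor, which we restore (Remark~\ref{rmk:norm}).

The original proof describes how two jobs share the machine by a function of time,
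and treats the types of pairs by different methods. Two unknown jobs call for a
log-concavity inequality. A known and an unknown job call for a minimization over
monotone Lipschitz functions. Heavy tails are handled by conditioning the
distribution, with a separate limit argument for each type of pair and another for
the optimum. Here a single inequality, Lemma~\ref{lem:virtual}, covers all pairs.
It rests on the formula for a truncated mean. Heavy tails cost one indicator and
one use of monotone convergence.

The two explicit bounds of \citet{bp24} then take a few lines each. The
Cauchy--Schwarz inequality shows that no admissible distribution gives a better
asymptotic bound (Proposition~\ref{prop:limit}). Finally, we reprove the other
principal result of that paper, the guarantee for imperfect predictions
(Theorem~4.5 there). A direct estimate replaces its auxiliary functions and its
monotonicity argument, and lowers the constant $4/\rho$ to $1+1/\rho$
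(Theorem~\ref{thm:ub}).

\subsection{Related work}

The closest work is \citet{bp24}. The model, the two theorems, the two corollaries
and the algorithm below come from it, and we know of no other proof of its lower
bound. The decomposition into mutual delays and the case $B=0$ are due to
\citet{mpt94}. Sharing the machine with round-robin, and the estimate we use for
two predicted jobs, are due to \citet{psk18}. Later papers apply mutual delays to
other kinds of information \citep{bcls25,clls26}, or determine the deterministic
consistency--robustness tradeoff when all jobs have predictions \citep{bp26}.

Virtual sizes adapt a classical idea. When the hazard rate is non-increasing, its
inverse is the rank of \citet{sevcik74}, that is, the reciprocal of the Gittins
index. \citet{mv14} use this index for lower bounds in stochastic scheduling.
Replacing a running cost by a payment made at completion is the idea behind the
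prevailing charges of \citet{weber92} and the amortization lemma of \citet{kww16}.
The name is borrowed from the virtual values of \citet{myerson81}. Our
contribution is to apply this accounting to a single delay, and to recognize the
integral in the theorem as an expected minimum of virtual sizes. No result of
these papers is assumed in our proofs.

\subsection{Problem and notations}

There are $n\ge2$ jobs with sizes $x_1,\dots,x_n>0$, all available at time $0$.
They may be processed at rates summing to at most $1$. A set $I\subseteq[n]$ of
cardinality $B$ is drawn uniformly. With perfect predictions, the algorithm is
told $I$ and $(x_i)_{i\in I}$, and we call these jobs \emph{known}. Its decisions
depend only on this information, its random bits, and the completions observed so
far. For distinct jobs $i,j$, put
\[
\kappa=\Pr(i\in I,\ j\notin I)=\frac Bn\Big(1-\frac{B-1}{n-1}\Big).
\]

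In a run of an algorithm $\A$, let $t_i$ be the completion time of job $i$, and
let $\A(x)=\sum_i t_i$. Let $D_{ij}$ be the processing received by job $i$ up to
time $t_j$, and let $P_{ij}=D_{ij}+D_{ji}$ be the \emph{mutual delay}. We have
$t_j\ge x_j+\sum_{i\neq j}D_{ij}$, and the optimal schedule serves the shortest
job first. Therefore
\begin{equation}\label{eq:cost}
\A(x)\ge\sum_i x_i+\sum_{i<j}P_{ij},
\qquad
\OPT(x)=\sum_i x_i+\sum_{i<j}\min(x_i,x_j).
\end{equation}
The competitive ratios, for fixed $(n,B)$ and for a sequence $B=(B_n)$, are
\[
\ratio_{n,B}(\A)=\sup_{x\in(0,\infty)^n}\frac{\E[\A(x)]}{\OPT(x)},
\qquad
\CR_B(\A)=\sup_{n\ge2}\ratio_{n,B_n}(\A),
\]
where the expectation is over $I$ and the random bits. We may assume that $\A$
completes all jobs almost surely, since its ratio is otherwise infinite.

\section{Lower Bounds}

Throughout this section the predictions are perfect. For a positive continuous
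function $\phi$ and $T\ge x>0$, define
\[
G_\phi(x,T)=\int_0^{T-x}\frac{dt}{\phi(t)}+\frac{x}{\phi(T-x)} .
\]

\begin{theorem}[\citealp{bp24}, Theorem 2.1]\label{thm:lb}
Suppose that $\phi:[0,\infty)\to(0,\infty)$ is increasing and continuously
differentiable, that $\phi'/\phi$ is non-increasing, and that
$\int_0^\infty\phi^{-2}<\infty$. Suppose that $\alpha\ge0$ satisfies
\begin{equation}\label{eq:hyp}
\int_0^\infty\Big\{\inf_{T\ge x}G_\phi(x,T)\Big\}\frac{\phi'(x)}{\phi(x)^2}\,dx
\ \ge\ \alpha\int_0^\infty\frac{dt}{\phi(t)^2},
\end{equation}
and put $C_{n,B}=2-\frac Bn-(3-2\alpha)\kappa$. Every randomized algorithm $\A$
obeys the following bounds.
\begin{enumerate}
\item[(i)] If $B_n=wn+o(n)$ with $w\in[0,1]$, then
\[
\CR_B(\A)\ge 2-2(2-\alpha)w+(3-2\alpha)w^2 .
\]
\item[(ii)] If $\int_0^\infty\phi^{-1}<\infty$, then for all $n\ge2$ and $B\le n$,
\[
\ratio_{n,B}(\A)\ge C_{n,B}-\frac{C_{n,B}-1}{1+\frac{n-1}{2}\,\theta},
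\qquad\text{where}\quad
\theta=\phi(0)\,\frac{\int_0^\infty\phi^{-2}}{\int_0^\infty\phi^{-1}} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lb}, and its idea is as follows. Draw the sizes
independently with tail $\phi(0)/\phi(t)$, so that the inverse hazard rate is
$r=\phi/\phi'$. Processing an unknown job of age $t$ for a time $dt$ completes it
with probability $dt/r(t)$. On average, paying for its processing is thus the same
as paying $r(x_i)$ when it ends. Call $v_i=r(x_i)$ its virtual size, and put
$v_i=x_i$ for a known job. In expectation, $D_{ij}$ is then at least
$v_i\ind{t_i\le t_j}$. One of the two jobs ends first, so
\[
\E[P_{ij}]\ge\E[\min(v_i,v_j)].
\]
The right side no longer involves the algorithm. It is at least $1$, $\alpha$ or
$2$ times $\E[\min(x_i,x_j)]$ when two, one or none of the jobs are known. The
average of these factors over all pairs is $C_{n,B}$.

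\begin{remark}\label{rmk:norm}
The factor $\phi(0)$ in $\theta$ is missing from the printed statement of
\citet{bp24}, although their proof yields it. Their applications have $\phi(0)=1$.
If $\phi(0)\ge1$, then (ii) implies the printed form, because the bound is
non-decreasing in $\theta$ when $C_{n,B}\ge1$ and is trivial otherwise. If
$\phi(0)<1$, the printed form can be false. For $\phi(t)=e^t/4$, $n=2$ and $B=0$
it gives $3/2$, whereas round-robin has ratio $(3x_1+x_2)/(2x_1+x_2)\le4/3$ on
sizes $x_1\le x_2$.
\end{remark}

Exponential sizes give an explicit bound for every $n$.

\begin{corollary}\label{cor:exp}
With $C=2-\frac Bn-(\frac4e-1)\kappa$, every algorithm has
$\ratio_{n,B}(\A)\ge C-\frac{4(C-1)}{n+3}$.
\end{corollary}

Polynomial tails give a better bound as $n$ grows.

\begin{corollary}\label{cor:pareto}
If $B_n=wn+o(n)$, every algorithm has $\CR_B(\A)\ge 2-w-(3-2\sqrt2)\,w(1-w)$.
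\end{corollary}

This is the bound (i) with $\alpha=\sqrt2$. \citet{bp24} suggested that another
choice of $\phi$ might improve it. Virtual sizes show that none does.

\begin{proposition}\label{prop:limit}
Under the assumptions of Theorem~\ref{thm:lb}, $\alpha\le\sqrt2$.
\end{proposition}

\section{Predictions of the Job Sizes}

This section is independent of the previous one. For $i\in I$, the algorithm now
sees only a prediction $y_i\ge0$ of $x_i$. (A negative prediction can be replaced
by $0$, which lowers its error.) Write $\eta_i=|x_i-y_i|$ and
$\eta=\sum_{i\in I}\eta_i$.

Fix $\rho\in(0,1]$. The algorithm $\switch$ draws $\xi$ so that $\xi-1$ is
exponential with mean $\rho$. It goes through the jobs $i\in I$ in non-decreasing
order of $y_i$, with ties broken in any way. For each of them, it takes two steps:
\begin{enumerate}
\item run round-robin on the jobs outside $I$, until each of them has finished or
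has received $\xi y_i$ units of processing since time $0$;
\item run job $i$ until it finishes.
\end{enumerate}
It then completes the remaining jobs by round-robin.

\paragraph{Preferential algorithm}
For $\lambda\in[0,1]$, the algorithm $\ALG_\lambda$ runs $\switch$ at speed
$\lambda$, and round-robin on all unfinished jobs at speed $1-\lambda$. A job
leaves both components when its total processing reaches its size. Below, a
quotient with denominator $0$ is infinite.

\begin{theorem}\label{thm:ub}
Let $C_\rho=2-\frac Bn+\rho\kappa$ and
$S_\rho=(1+\frac1\rho)(1-\frac Bn)+\frac Bn$. For all sizes and predictions,
\[
\frac{\E[\ALG_\lambda(x)]}{\OPT(x)}\le
\min\left(\frac{2}{1-\lambda},\
\frac{C_\rho}{\lambda}+\frac{S_\rho}{\lambda}\cdot\frac{n\,\E[\eta]}{\OPT(x)}\right).
\]
\end{theorem}

Since $1+1/\rho\le4/\rho$, this implies Theorem~4.5 of \citet{bp24}. The proof is
in Appendix~\ref{app:ub}. It uses only that $\xi-1$ is non-negative, has mean
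$\rho$, and has density at most $1/\rho$.

\section{Conclusion and Future Work}

For the distributions of Theorem~\ref{thm:lb}, the expected mutual delays of any
algorithm are at least those of the optimal schedule for the virtual sizes. This
fact proves the theorem, explains the function $G_\phi$, and identifies $\sqrt2$
as the supremum of the admissible constants $\alpha$.

\subsection{Open Questions}

\paragraph{The optimal ratio}
We do not close the gap between Corollary~\ref{cor:pareto} and the asymptotic
upper bound $2-w$ of \citet{bp24}. By Proposition~\ref{prop:limit}, closing it
requires a better algorithm or a lower bound beyond Theorem~\ref{thm:lb}. Could
dependent job sizes provide one?

\appendix

\section{Lower bounds}\label{app:lb}

\subsection{Preliminary results}

Let $\phi$ and $\alpha$ be as in Theorem~\ref{thm:lb}. Since $\phi^{-2}$ is
integrable, $\phi(t)\to\infty$. Also $\phi'>0$, because the non-increasing
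function $\phi'/\phi\ge0$ would otherwise vanish from some point on. Put
\[
q=\frac{\phi(0)}{\phi},\qquad
f=-q'=\frac{\phi(0)\,\phi'}{\phi^2},\qquad
r=\frac qf=\frac{\phi}{\phi'} .
\]
The function $r$ is positive and non-decreasing. Let $X,Y,X_1,\dots,X_n$ be
independent with tail $q$ and density $f$, and let
$m=\E[\min(X,Y)]=\int_0^\infty q^2<\infty$. As $q=rf$, for every $\tau\ge0$ we have
\begin{equation}\label{eq:key}
\E[\min(X,\tau)]=\int_0^\tau q(t)\,dt=\E\big[r(X)\ind{X\le\tau}\big].
\end{equation}

Fix a cap $a\in(0,\infty)$. The job sizes and their virtual sizes are
\[
x_i=\min(X_i,a),\qquad
v_i=\begin{cases}
X_i\,\ind{X_i\le a}&\text{if } i\in I,\\
r(X_i)\,\ind{X_i\le a}&\text{if } i\notin I.
\end{cases}
\]

\begin{lemma}\label{lem:virtual}
For every algorithm, every fixed $I$ and all $i\ne j$, we have
$\E[P_{ij}]\ge\E[\min(v_i,v_j)]$.
\end{lemma}

\begin{proof}
Since $v_i\ind{t_i\le t_j}+v_j\ind{t_j\le t_i}\ge\min(v_i,v_j)$, it suffices to
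prove, for every ordered pair, that
\[
\E[D_{ij}]\ge\E[v_i\ind{t_i\le t_j}].
\]
If $i\in I$, this holds pointwise, because $t_i\le t_j$ implies $D_{ij}=x_i\ge v_i$.

Let $i\notin I$. Condition on the random bits and on all $X_k$ with $k\neq i$. Let
$\tau\in[0,a]$ be the value of $D_{ij}$ in the run where job $i$ has size $a$.
This number does not depend on $X_i$. The actual run agrees with that run until
job $i$ has received $x_i$ units. So if $x_i>\tau$, then $t_j<t_i$ and
$D_{ij}=\tau$. If $x_i\le\tau$, then $t_i\le t_j$ and $D_{ij}=x_i$. Since
$\tau\le a$, it follows that
\[
D_{ij}=\min(X_i,\tau)
\qquad\text{and}\qquad
v_i\ind{t_i\le t_j}=r(X_i)\ind{X_i\le\tau}.
\]
By \eqref{eq:key}, these two variables have the same conditional expectation.
\end{proof}

\begin{lemma}\label{lem:minima}
We have $\E[\min(r(X),r(Y))]=2m$ and $\E[\min(X,r(Y))]\ge\alpha m$. The second
statement is equivalent to \eqref{eq:hyp}.
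\end{lemma}

\begin{proof}
The function $r$ is non-decreasing and $\min(X,Y)$ has density $2qf$. Hence the
first expectation is $\E[r(\min(X,Y))]=\int_0^\infty 2qfr=2m$.

For $x>0$ and $\tau\ge0$, identity \eqref{eq:key} gives
\[
\phi(0)\,G_\phi(x,x+\tau)=\E\big[r(Y)\ind{Y\le\tau}+x\ind{Y>\tau}\big]
\ge\E[\min(x,r(Y))].
\]
As $r$ is non-decreasing, equality holds at $\tau=\inf\{t\ge0:r(t)>x\}$ if this is
finite. Otherwise $r\le x$ everywhere, and the two sides differ by at most
$xq(\tau)$, which tends to $0$ as $\tau\to\infty$. Thus
\[
\phi(0)\inf_{T\ge x}G_\phi(x,T)=\E[\min(x,r(Y))].
\]
Integrating against $f(x)\,dx$ shows that \eqref{eq:hyp}, multiplied by
$\phi(0)^2$, reads $\E[\min(X,r(Y))]\ge\alpha m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}

\begin{proof}
As $a\to\infty$, monotone convergence and Lemma~\ref{lem:minima} show that
$\E[\min(v_i,v_j)]$ tends to $m$ for two known jobs, to at least $\alpha m$ for
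one known job, and to $2m$ for none. By Lemma~\ref{lem:virtual}, the expected
mutual delays in these three cases are therefore at least
\[
m-\varepsilon_a,\qquad \alpha m-\varepsilon_a,\qquad 2m-\varepsilon_a,
\]
where $\varepsilon_a$ depends only on $\phi,\alpha,a$ and tends to $0$ as
$a\to\infty$. The three cases make up the fractions $\frac Bn-\kappa$, $2\kappa$
and $1-\frac Bn-\kappa$ of all pairs, and
\[
\big(\tfrac Bn-\kappa\big)+2\kappa\alpha+2\big(1-\tfrac Bn-\kappa\big)=C_{n,B}.
\]
Put $\mu_a=\E[\min(X,a)]$. Taking expectations in \eqref{eq:cost}, over the sizes
as well, gives
\[
\E[\A(x)]\ge n\mu_a+\tbinom n2\,(C_{n,B}\,m-\varepsilon_a),
\qquad
\E[\OPT(x)]\le n\mu_a+\tbinom n2\,m .
\]
The definition of the ratio gives $\E[\A(x)]\le\ratio_{n,B}(\A)\,\E[\OPT(x)]$.
Hence, for all $n$, $B$ and $a$,
\[
\ratio_{n,B}(\A)\ge
\frac{\mu_a+\frac{n-1}2\,(C_{n,B}\,m-\varepsilon_a)}{\mu_a+\frac{n-1}2\,m}.
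\]
For (i), let $n\to\infty$ and then $a\to\infty$. The right side tends to
$\lim_n C_{n,B_n}=2-w-(3-2\alpha)w(1-w)$, which is the stated bound. For (ii),
keep $n$ fixed and let $a\to\infty$. Then $m/\mu_a\to\theta$, and the right side
again tends to the stated bound.
\end{proof}

\subsection{Proof of Corollary \ref{cor:exp}}

\begin{proof}
Take $\phi(t)=e^t$. Then $r\equiv1$, $m=\theta=\frac12$, and
$\E[\min(X,1)]=1-\frac1e$. By Lemma~\ref{lem:minima}, condition \eqref{eq:hyp}
holds with $\alpha=2-\frac2e$. Apply Theorem~\ref{thm:lb}(ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor:pareto}}

\begin{proof}
Take $\phi(t)=(1+t)^s$ with $\frac12<s<1$. Then $r(t)=(1+t)/s\ge t/s$, so
$\Pr(r(Y)>t)\ge q(st)$. Also $q(t)=s^s(s+st)^{-s}\ge s^sq(st)$. Hence
\[
\E[\min(X,r(Y))]=\int_0^\infty q(t)\Pr(r(Y)>t)\,dt
\ge s^s\int_0^\infty q(st)^2\,dt=s^{s-1}m .
\]
Apply Theorem~\ref{thm:lb}(i) with $\alpha=s^{s-1}$, which tends to $\sqrt2$ as
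$s\downarrow\frac12$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limit}}

\begin{proof}
Let $u(t)=\Pr(r(Y)>t)$. Lemma~\ref{lem:minima} says that $\int_0^\infty u^2=2m$
and $\int_0^\infty qu\ge\alpha m$. Since $\int_0^\infty q^2=m$, the
Cauchy--Schwarz inequality gives $\alpha m\le\sqrt2\,m$.
\end{proof}

\section{Predictions of the job sizes}\label{app:ub}

\subsection{Proof of Theorem \ref{thm:ub}}

\begin{proof}
All completion times refer to the run of $\ALG_\lambda$. Neither component idles
while a job is unfinished. Up to time $t_j$, the round-robin component serves job
$j$ at least as fast as any job $i$, so it gives job $i$ at most $\min(x_i,x_j)$
units. Thus $(1-\lambda)t_j\le\sum_i\min(x_i,x_j)$. Summing over $j$ gives
$(1-\lambda)\ALG_\lambda(x)\le2\,\OPT(x)$, which is the first bound.

Let $d_{ij}$ be the processing that the $\switch$ component gives to job $i$ up to
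time $t_j$, and let $Q_{ij}=d_{ij}+d_{ji}$. Then
$\lambda t_j\le x_j+\sum_{i\ne j}d_{ij}$, so
\begin{equation}\label{eq:switch}
\lambda\,\ALG_\lambda(x)\le\sum_i x_i+\sum_{i<j}Q_{ij}.
\end{equation}
Label the jobs so that $x_1\le\dots\le x_n$. Fix $I$ and a pair $i<j$. We always
have $d_{ij}\le x_i$ and $d_{ji}\le x_j$. There are four cases.

\paragraph{Neither job is predicted}
Up to time $t_i$, job $j$ is served no faster than job $i$. So $d_{ji}\le x_i$ and
$Q_{ij}\le2x_i$.

\paragraph{Both jobs are predicted}
$\switch$ does not serve the later job in its order until the earlier one has
finished. If $i$ is earlier, then $Q_{ij}\le x_i$. Otherwise $y_j\le y_i$, and
$Q_{ij}\le x_j\le x_i+\eta_i+\eta_j$.

\paragraph{Only job $i$ is predicted}
Here $d_{ji}\le\xi y_i$. As $\E[\xi]=1+\rho$ and $y_i\le x_i+\eta_i$,
\[
\E[Q_{ij}\mid I]\le(2+\rho)x_i+(1+\rho)\eta_i
\le(2+\rho)x_i+(1+\tfrac1\rho)\eta_i .
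\]

\paragraph{Only job $j$ is predicted}
$\switch$ serves job $j$ before time $t_i$ only if $\xi y_j<x_i$. Since
$x_i\le x_j\le y_j+\eta_j$, this event implies $(\xi-1)y_j<\eta_j$. The
non-negative variable $\xi-1$ has density at most $1/\rho$, so
\[
\E[Q_{ij}\mid I]\le x_i+(y_j+\eta_j)\Pr\big((\xi-1)y_j<\eta_j\big)
\le x_i+(1+\tfrac1\rho)\eta_j .
\]

\medskip
In every case, the coefficient of $x_i$ is
$2-\ind{j\in I}+\rho\,\ind{i\in I,\,j\notin I}$. Its mean over $I$ is $C_\rho$.
Each job of $I$ is paired with $B-1$ jobs inside $I$ and $n-B$ jobs outside it.
The error terms therefore sum to at most
$\big(B+(1+\frac1\rho)(n-B)\big)\eta=nS_\rho\,\eta$. Since $C_\rho\ge1$,
\eqref{eq:switch} and \eqref{eq:cost} give
\[
\lambda\,\E[\ALG_\lambda(x)]\le C_\rho\,\OPT(x)+nS_\rho\,\E[\eta],
\]
which is the second bound.
\end{proof}

\end{document}
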